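\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\title{\LARGE \bf
An elementary stability proof for linear robust MPC \\ with optimized constraint tightening
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A short proof is given of the closed-loop guarantees of the robust model predictive control (MPC) scheme of Parsi, Anagnostaras, Iannelli and Smith. The scheme applies to linear systems with polyhedral constraints and bounded additive disturbances. Under their terminal and offline feasibility assumptions, and for positive definite cost weights, recursive feasibility, constraint satisfaction and input-to-state stability are established on the whole feasible set. The cost is treated as a squared norm on predicted trajectories. Shifting an optimal trajectory is shown to contract this norm, after which stability follows from the triangle inequality. Neither continuity of the optimal cost nor a Lyapunov theorem is needed, and the resulting estimate has exponential decay and a linear disturbance gain.
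\end{abstract}

\section{INTRODUCTION}

Robust model predictive control (MPC) keeps a disturbed system within its constraints by accounting for future disturbances in each prediction. An inexpensive way to do so is to optimize a disturbance-free trajectory subject to constraints which have been tightened offline.

In \cite{Chisci}, the tightening is generated by a fixed state feedback gain. In \cite{Kuwata}, it is a convex function of feedback parameters which are optimized offline, whereas \cite{Goulart} optimizes a disturbance affine feedback online. The optimized constraint tightening (OCT) method of \cite{Parsi} selects a disturbance affine feedback offline so that the norm of the tightening is smallest, and a closely related scheme is studied in \cite{Sieber}. The main theoretical result of \cite{Parsi}, stated there as Propositions 2 and 3, is that OCT is recursively feasible and input-to-state stable (ISS). The stability proof is brief, but it relies on the regularity theory of parametric quadratic programs, on comparison functions and on an ISS Lyapunov theorem.

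In this paper, the same result is proved without these tools. If $p_k$ is the optimal predicted trajectory at time $k$, and $\|p_k\|_J^2$ is its cost, it is shown that
\begin{align}\label{eq:Key}
\|p_{k+1}\|_J \le \rho\|p_k\|_J + \sigma\|w_k\|, \qquad \rho<1,
\end{align}
where $w_k$ is the disturbance. ISS is then obtained by summing a geometric series. The main step is the observation that an optimal trajectory cannot be arbitrarily large relative to its initial state, because it could then be shortened without violating any constraint. The simplification concerns stability. Recursive feasibility is proved by the classical argument, written in a compact form.

\paragraph*{Notation}
The integers from $a$ to $b$ form the set $\mathbb{Z}_{[a,b]}$. Vector inequalities and maxima are taken row by row, and $[x]_i$ is the $i^{th}$ entry of $x$. The Euclidean norm is $\|x\|$, and $\|x\|_Q^2 = x^\top Qx$. Symmetric matrices are ordered by $\preccurlyeq$.

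\section{BACKGROUND}

\subsection{Problem formulation}
The plant and its constraints are those of \cite{Parsi}, namely
\begin{align}
x_{k+1} &= Ax_k + Bu_k + B_w w_k, \label{eq:Sys}\\
(x_k,u_k) &\in \mathbb{C} := \{(x,u) \mid Fx+Gu\le b\}, \label{eq:Cons}
\end{align}
with measured state $x_k\in\mathbb{R}^{n_x}$, input $u_k\in\mathbb{R}^{n_u}$ and disturbance $w_k\in\mathbb{R}^{n_w}$. The set $\mathbb{C}$ may be unbounded, and the origin need not be one of its interior points.

\begin{Assumption}\label{As:W}
All disturbances belong to a compact polytope $\mathbb{W}$ with $0\in\mathbb{W}$.
\end{Assumption}

The prediction horizon is $N\ge1$, and the stage cost is $\|x\|_Q^2+\|u\|_R^2$. As usual, $Q$ and $R$ are positive definite. This convention is left implicit in \cite{Parsi}, and so semidefinite weights are also treated, separately, in Section \ref{Sec:Semidef}.

\subsection{Existing proof techniques}\label{Sec:Existing}
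The stability proof in \cite{Parsi} is modeled on \cite{Goulart}. Lipschitz continuity of the optimal cost is taken from \cite[Prop.~17]{Goulart}, which rests on the piecewise affine solution of parametric quadratic programs \cite{Bemporad}. The optimal cost is then bounded by comparison functions using \cite[Lemma~4.3]{Khalil}, and ISS is deduced from \cite[Lemma~3.5]{Jiang}.

Continuity of the optimal cost can be avoided by estimating the cost of a candidate solution, as in \cite{Limon}. An upper bound on the optimal cost is still required. It is commonly obtained from the terminal cost in a neighborhood of the origin, and then extended to the feasible set by a boundedness argument \cite[Ch.~2]{Rawlings}; see also \cite{Sieber}. This route uses interiority and boundedness conditions which are not among the hypotheses of \cite{Parsi}.

The closest precedent for \eqref{eq:Key} is \cite{Liao}, followed by \cite{Karapetyan}, where the square root of the optimal cost serves as an ISS Lyapunov function. That idea is adopted here. Those works constrain only the inputs, so that the zero input is feasible from every state and a quadratic upper bound on the optimal cost is immediate. With state and terminal constraints this is no longer so, and the missing bound is supplied by Proposition \ref{Prop:Size} below.

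\section{Offline ingredients}

\subsection{Disturbance response and tightened constraints}
Let $M_1,\ldots,M_N\in\mathbb{R}^{n_u\times n_x}$ be the disturbance feedback gains, called $M_i^{\text{off}}$ in \cite{Parsi}. The state and input responses to a single disturbance are given by $\Phi_0:=B_w$ and
\begin{align}\label{eq:Response}
\Psi_i := M_{i+1}B_w, \qquad \Phi_{i+1} := A\Phi_i + B\Psi_i,
\end{align}
for $i\in\mathbb{Z}_{[0,N-1]}$. With $H_i:=F\Phi_i+G\Psi_i$, define
\begin{align}\label{eq:Tight}
t_i := \sum_{l=0}^{i-1}\max_{w\in\mathbb{W}} H_l w, \qquad i\in\mathbb{Z}_{[0,N]}.
\end{align}
Disturbances at different times range over $\mathbb{W}$ independently. Hence $t_i$ is the worst-case effect of $i$ successive disturbances on $Fx+Gu$, which for $i<N$ is the tightening of \cite{Parsi}. Note that $t_0=0$, and that $t_i\ge0$ because $0\in\mathbb{W}$.

\subsection{Terminal set and terminal cost}
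The OCT design uses a terminal set $\mathcal{X}_T=\{x\mid Yx\le z\}$, a gain $K_f$ for which $A_f:=A+BK_f$ is Schur stable, and a positive definite matrix $P$ with
\begin{align}\label{eq:Lyap}
A_f^\top PA_f + Q + K_f^\top RK_f \preccurlyeq P.
\end{align}

\begin{Assumption}\label{As:Term}
Every $x\in\mathcal{X}_T$ and $w\in\mathbb{W}$ satisfy
\begin{subequations}
\begin{align}
Fx+GK_fx &\le b-t_N, \label{eq:Term1}\\
A_fx+\Phi_Nw &\in\mathcal{X}_T. \label{eq:Term2}
\end{align}
\end{subequations}
\end{Assumption}

This is Assumption 2 of \cite{Parsi}. Its first condition is written there as $Fx+GK_fx+H_{N-1}w\le b-t_{N-1}$ for all $w\in\mathbb{W}$, which is equivalent to \eqref{eq:Term1} by \eqref{eq:Tight}.

\section{Analysis of the robust MPC controller}
The two optimization problems which define the controller are recalled first. The closed-loop guarantees are then proved in Section \ref{Sec:Proof}.

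\subsection{Offline optimization}
The offline problem \cite[(21)]{Parsi} minimizes $\|\tau\|$ over the gains, a trial tightening $\tau=(\tau_0,\ldots,\tau_{N-1})$ and dual multipliers for the maximizations in \eqref{eq:Tight}. Its constraints are linear, so the minimum is attained if the problem is feasible. By linear programming duality, the multipliers force $\tau_i\ge t_i$, and they can be chosen to give equality. The only other constraints involving $\tau$ are $0\le\tau_i\le b$ and a terminal condition bounding $\tau_{N-1}$ from above. Lowering each $\tau_i$ to $t_i$ thus preserves feasibility. A minimizer therefore has $\tau_i=t_i$, and
\begin{align}\label{eq:Nonneg}
b-t_i\ge0, \qquad i\in\mathbb{Z}_{[0,N-1]}.
\end{align}
No other property of the offline problem will be used.

\subsection{Receding horizon control}
\begin{Definition}[Plans]
A plan is a tuple $p=(\hat{x}_0,\hat{u}_0,\ldots,\hat{x}_{N-1},\hat{u}_{N-1},\hat{x}_N)$ with $\hat{x}_{i+1}=A\hat{x}_i+B\hat{u}_i$. It starts at $\hat{x}_0$, and it is admissible if
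\begin{subequations}\label{eq:Adm}
\begin{align}
F\hat{x}_i+G\hat{u}_i &\le b-t_i, \qquad i\in\mathbb{Z}_{[0,N-1]}, \label{eq:Adm1}\\
Y\hat{x}_N&\le z. \label{eq:Adm2}
\end{align}
\end{subequations}
The feasible set $X_W$ consists of the states at which some admissible plan starts.
\end{Definition}

The plans form a finite-dimensional vector space. On this space, the MPC cost
\begin{align}\label{eq:Cost}
\|p\|_J^2 := \sum_{i=0}^{N-1}\bigl(\|\hat{x}_i\|_Q^2+\|\hat{u}_i\|_R^2\bigr)+\|\hat{x}_N\|_P^2
\end{align}
is the squared norm of an inner product $\langle\cdot,\cdot\rangle_J$. For $x\in X_W$, the admissible plans starting at $x$ form a nonempty closed convex set. Its unique element of least norm is the optimal plan $p^*(x)$. At time $k$, the controller computes $p_k:=p^*(x_k)$ and applies the first input of this plan.

\subsection{Closed-loop properties}\label{Sec:Proof}
Two linear maps into the space of plans are used, the shift and the disturbance response:
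\begin{align*}
Sp &:= (\hat{x}_1,\hat{u}_1,\ldots,\hat{x}_N,K_f\hat{x}_N,A_f\hat{x}_N),\\
Ew &:= (\Phi_0w,\Psi_0w,\ldots,\Phi_{N-1}w,\Psi_{N-1}w,\Phi_Nw).
\end{align*}
Their sum is the standard candidate solution of constraint tightening MPC \cite{Chisci,Kuwata,Parsi,Sieber}.

\begin{Proposition}[Recursive feasibility]\label{Prop:Feas}
Suppose that Assumptions \ref{As:W} and \ref{As:Term} and \eqref{eq:Nonneg} hold. If $x_k\in X_W$, then $(x_k,u_k)\in\mathbb{C}$, and $Sp_k+Ew_k$ is an admissible plan starting at $x_{k+1}$. In particular, $x_{k+1}\in X_W$.
\end{Proposition}
\begin{proof}
Let $\hat{x}_i,\hat{u}_i$ be the entries of $p_k$. The first claim is \eqref{eq:Adm1} for $i=0$. With $\hat{u}_N:=K_f\hat{x}_N$, condition \eqref{eq:Term1} extends \eqref{eq:Adm1} to $i=N$. Hence, for $i\in\mathbb{Z}_{[0,N-1]}$,
\begin{align*}
F\hat{x}_{i+1}+G\hat{u}_{i+1}+H_iw_k \le b-t_{i+1}+H_iw_k \le b-t_i,
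\end{align*}
which is \eqref{eq:Adm1} for $Sp_k+Ew_k$. This plan ends in $\mathcal{X}_T$ by \eqref{eq:Term2}, and it starts at $\hat{x}_1+B_ww_k=x_{k+1}$.
\end{proof}

Next, it is shown that the initial state accounts for at least a fixed fraction of the optimal cost.

\begin{Proposition}[Size of optimal plans]\label{Prop:Size}
Suppose that Assumptions \ref{As:W} and \ref{As:Term} and \eqref{eq:Nonneg} hold. There exists $\delta\in(0,1)$ such that
\begin{align}\label{eq:Size}
\|x\|_Q\ge\delta\|p^*(x)\|_J \qquad \forall x\in X_W.
\end{align}
\end{Proposition}
\begin{proof}
It may be assumed that $\mathcal{X}_T\neq\emptyset$. This set is closed and, by \eqref{eq:Term2} with $w=0$, invariant under the Schur stable matrix $A_f$. It therefore contains $0$, that is, $z\ge0$. Together with \eqref{eq:Nonneg}, this shows that \eqref{eq:Adm} is a finite list of inequalities $h_j(p)\le r_j$ with $h_j$ linear and $r_j\ge0$.

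If no such $\delta$ exists, there are nonzero optimal plans $p^n=p^*(x^n)$ with $\|x^n\|_Q/\|p^n\|_J\to0$. After passing to a subsequence, all $p^n$ have the same active constraints, and $p^n/\|p^n\|_J$ converges to a plan $q$. Then $\|q\|_J=1$, the plan $q$ starts at $0$, and every active constraint satisfies
\begin{align*}
h_j(q)=\lim_{n\to\infty} r_j/\|p^n\|_J\ge0.
\end{align*}
Fix $n$ so large that $\langle p^n,q\rangle_J>0$. For small $\varepsilon>0$, the plan $p^n-\varepsilon q$ satisfies the active constraints because $h_j(q)\ge0$, and the others because they have slack. It starts at $x^n$, and
\begin{align*}
\|p^n-\varepsilon q\|_J^2=\|p^n\|_J^2-2\varepsilon\langle p^n,q\rangle_J+\varepsilon^2<\|p^n\|_J^2.
\end{align*}
This contradicts the optimality of $p^n$.
\end{proof}

\begin{Proposition}[Input-to-state stability]\label{Prop:ISS}
Suppose that Assumptions \ref{As:W} and \ref{As:Term} and \eqref{eq:Nonneg} hold. Let $\rho:=\sqrt{1-\delta^2}$, and choose $\sigma>0$ with $\|Ew\|_J\le\sigma\|w\|$ for all $w$. Then, for every $x_0\in X_W$ and $k\ge0$,
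\begin{align}\label{eq:ISS}
\|x_k\|_Q\le\frac{\rho^k}{\delta}\|x_0\|_Q+\frac{\sigma}{1-\rho}\,\bar{w},
\end{align}
where $\bar{w}:=\max_{0\le l<k}\|w_l\|$, and $\bar{w}:=0$ if $k=0$.
\end{Proposition}
\begin{proof}
The shift removes the first stage from the cost. By \eqref{eq:Lyap}, the appended stage and the new terminal cost together do not exceed the old terminal cost. Using \eqref{eq:Size},
\begin{align}\label{eq:Shift}
\|Sp_k\|_J^2\le\|p_k\|_J^2-\|x_k\|_Q^2\le\rho^2\|p_k\|_J^2.
\end{align}
Proposition \ref{Prop:Feas}, optimality and the triangle inequality give
\begin{align*}
\|p_{k+1}\|_J\le\|Sp_k+Ew_k\|_J\le\rho\|p_k\|_J+\sigma\|w_k\|.
\end{align*}
Thus $\|p_k\|_J\le\rho^k\|p_0\|_J+\sigma\bar{w}/(1-\rho)$. Finally, $\|x_k\|_Q\le\|p_k\|_J$ by \eqref{eq:Cost}, and $\|p_0\|_J\le\|x_0\|_Q/\delta$ by \eqref{eq:Size}.
\end{proof}

If $\lambda_-$ and $\lambda_+$ are the smallest and largest eigenvalues of $Q$, then \eqref{eq:ISS} gives $\|x_k\|\le\beta(\|x_0\|,k)+\gamma(\bar{w})$ with
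\begin{align*}
\beta(s,k)=\sqrt{\frac{\lambda_+}{\lambda_-}}\,\frac{\rho^ks}{\delta}, \qquad \gamma(s)=\frac{\sigma s}{(1-\rho)\sqrt{\lambda_-}}.
\end{align*}
These functions are of class $\mathcal{KL}$ and $\mathcal{K}$, respectively. Since feasibility of the offline problem implies \eqref{eq:Nonneg}, the proof of Propositions 2 and 3 of \cite{Parsi} is complete.

\begin{Remark}
Inequality \eqref{eq:Size} is a special case of Hoffman's error bound \cite{Hoffman}, applied to the distance from the zero plan to the admissible plans starting at $x$. Normalizing a sequence of least-norm points and stepping back along the limit direction is a device known from existence proofs in quadratic programming \cite{Blum}. Neither result is invoked above.
\end{Remark}

\subsection{Semidefinite weights}\label{Sec:Semidef}
The following supplement is not needed for the preceding proof. When $Q$ is singular, the shift need not contract the cost, and a second norm is added to restore the contraction.

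\begin{Proposition}\label{Prop:Semidef}
Suppose that Assumptions \ref{As:W} and \ref{As:Term} and \eqref{eq:Nonneg} hold. Let $Q$ and $R$ be positive semidefinite, and let the cost be strictly convex in the inputs for a fixed initial state, as it is when $R$ is positive definite. Then Proposition \ref{Prop:Feas} remains valid, and there exist $c>0$ and $\rho\in(0,1)$ such that $\|x_k\|\le c(\rho^k\|x_0\|+\bar{w})$ for all $x_0\in X_W$ and $k\ge0$.
\end{Proposition}
\begin{proof}
Now $\|\cdot\|_J$ is a seminorm, and it is a norm on the subspace $\mathcal{T}_0$ of plans starting at $0$. Optimal plans therefore exist and are unique. The proofs of Proposition \ref{Prop:Feas} and of $\|Sp\|_J\le\|p\|_J$ are unchanged.

After $N$ shifts, every plan follows the terminal controller, so $S$ is Schur stable. Choose $\lambda<1$ greater than its spectral radius, and set $|p|:=\kappa\sum_{j\ge0}\lambda^{-j}\|S^jp\|$. This norm satisfies $|Sp|\le\lambda|p|$, and for small $\kappa>0$ also $|e|^2\le(1-\lambda)\|e\|_J^2$ on $\mathcal{T}_0$. For $a>0$, define the norm $\nu_a(p):=(\|p\|_J^2+a|p|^2)^{1/2}$.

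Let $y:=Sp_k+Ew_k$ and $e:=y-p_{k+1}\in\mathcal{T}_0$. Since $p_{k+1}$ minimizes the cost over a convex set containing $y$, it satisfies $\langle p_{k+1},e\rangle_J\ge0$. This and Young's inequality give
\begin{align*}
\|p_{k+1}\|_J^2&\le\|y\|_J^2-\|e\|_J^2,\\
|p_{k+1}|^2&\le\frac{|y|^2}{\lambda}+\frac{|e|^2}{1-\lambda}\le\frac{|y|^2}{\lambda}+\|e\|_J^2.
\end{align*}
Adding the two lines and using the triangle inequality,
\begin{align*}
\nu_1(p_{k+1})\le\nu_{1/\lambda}(y)\le\nu_\lambda(p_k)+\nu_{1/\lambda}(Ew_k).
\end{align*}
By compactness of the unit sphere, $\nu_\lambda\le\rho\nu_1$ for some $\rho\in(0,1)$. Hence \eqref{eq:Key} holds in the norm $\nu_1$, for a suitable $\sigma$.

The proof of Proposition \ref{Prop:Size}, with $\|x^n\|$ in place of $\|x^n\|_Q$ and with $p^n$ normalized by $\nu_1(p^n)$, bounds $\nu_1(p^*(x))$ by a constant multiple of $\|x\|$. Indeed, the limit $q$ is a nonzero element of $\mathcal{T}_0$, so $\|q\|_J>0$ and again $\langle p^n,q\rangle_J>0$ for large $n$. Since $\|x_k\|$ is at most a constant multiple of $\nu_1(p_k)$, summing the geometric series proves the claim.
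\end{proof}

\section{EXAMPLES}
Two systems which can be analyzed by hand illustrate the role of the hypotheses.

System 1 shows that the generality of Section \ref{Sec:Proof} is not vacuous. Let $x_{k+1}=2x_k+u_k+w_k$, with $\mathbb{W}=[0,1]$ and the single constraint $x\ge0$. Take $N=1$, $Q=R=1$, $P=5$, $K_f=M_1=-2$ and $\mathcal{X}_T=[0,1]$. Then $A_f=\Phi_1=0$ and $t_0=t_1=0$, so all hypotheses of Proposition \ref{Prop:ISS} hold, and $X_W=[0,\infty)$. The input $-2x$ is admissible, which gives
\begin{align*}
x^2\le\|p^*(x)\|_J^2\le5x^2.
\end{align*}
The optimal cost is thus not Lipschitz continuous on $X_W$, and the origin is a boundary point of both $\mathcal{X}_T$ and $X_W$. The arguments reviewed in Section \ref{Sec:Existing} do not apply as written, whereas \eqref{eq:ISS} holds with $\delta=1/\sqrt{5}$.

System 2 shows that polyhedrality, which enters the closed-loop analysis through the finite list of constraints in Proposition \ref{Prop:Size}, cannot be replaced by convexity. Let $x_{k+1}=(0,u_k)$ with $\mathbb{W}=\{0\}$, so that no tightening is needed. Take $N=2$, $Q=P=I$, $R=1$, $K_f=0$ and $\mathcal{X}_T=\{0\}$, and replace $\mathbb{C}$ by the compact convex set
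\begin{align*}
[x]_1^2\le[x]_2\,u,\qquad 0\le[x]_2\le1,\qquad 0\le u\le1.
\end{align*}
The zero plan is admissible, and the shift preserves admissibility and satisfies the first inequality in \eqref{eq:Shift}. However, from $x_0=(\varepsilon,\varepsilon^2)$ with $0<\varepsilon\le1$, the only admissible inputs are $\hat{u}_0=1$ and $\hat{u}_1=0$. Hence $\|x_1\|=1$ for arbitrarily small $x_0$, and the closed loop is not ISS.

\section{Conclusions and Outlook}
Recursive feasibility, constraint satisfaction and exponential ISS of the OCT controller have been derived from the standard candidate solution, one limiting argument and the triangle inequality. The closed-loop proof applies to any gains satisfying Assumption \ref{As:Term} and \eqref{eq:Nonneg}, whether or not they minimize the tightening. The constant $\delta$ is obtained by contradiction, so the proof does not provide its value. Inexpensive lower bounds on $\delta$ would allow the decay rate to be taken into account in the offline design.

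\end{document}
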